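\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Ex}{\mathbb E}

\title{Fair and Efficient Bus Stops:\\ The Exact Core on a Line via Fares or Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bus stop model of Bullinger, Elkind, and Latifian, a planner places stops along a line, and each agent either walks to their destination or rides part of the way. Minimizing total travel time can be arbitrarily unfair in this model. We show that, for every bus speed, efficiency and exact core stability are compatible once the planner may use money or randomness.
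First, if stops have arbitrary non-negative costs, every solution that minimizes travel cost plus construction cost can be financed by fares in the core. If the agents instead share a budget of $b$ stops, every optimal solution for $b+1$ stops can be stabilized by transfers that sum to zero. Fares and transfers can be computed in polynomial time.
Second, without money, there exists a Pareto-optimal lottery over solutions with at most $b$ stops that is in the core with respect to expected travel times. If coalitions may randomize too, one extra stop is sufficient and sometimes necessary.
Finally, we determine the road networks that admit core fares for all edge lengths, trips, and stop costs. They are the paths if riding is cheaper than walking but not free, and the trees with at most one junction if riding is free.
\end{abstract}

\section{Introduction}

A public transport line is paid for by many people and is convenient for only some of them. Its planner therefore faces two demands. The line should save as much travel time as its cost allows, and no group of residents should be able to do better by spending its contribution on a service of its own. The first demand is efficiency. The second is membership in the \emph{core}.

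\citet{BEL} study these demands for the placement of stops along a road. They give a polynomial-time algorithm that minimizes total travel time, and another that approximates the core within a factor of $2$ in coalition size. They also find that the two goals conflict. Optimal solutions can fail every constant-factor approximation of justified representation (JR), the weakening of the core in which coalitions build only two stops. They ask whether the core is always non-empty, whether JR is attainable when riding takes time, and what happens on networks other than a line.

These findings concern a planner who picks one set of stops and does nothing else. Transit agencies have two more instruments. They charge fares, and they can vary the stopping pattern between runs, which amounts to a lottery. Neither instrument guarantees a non-empty core for indivisible public goods, and we will see that fares can fail on a road network with a single junction. On a line, however, we prove that either of them is enough to obtain the exact core together with efficiency.

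\subsection{Our Contribution}

Let $\alpha\in[0,1)$ be the cost of riding relative to walking. The first three results hold on a line for every $\alpha$.

\paragraph{Fares.} Suppose that stops have arbitrary non-negative costs and that travel time is valued in money. Then every efficient solution can be financed exactly by fares that no coalition can improve upon by building its own stops (Theorem~\ref{thm:fares}). The fares are non-negative, depend only on origin and destination, and can be computed in polynomial time.

\paragraph{Transfers.} Suppose instead that the agents have equal claims on $b$ stops. Every minimum-cost solution for $b+1$ stops admits transfers, summing to zero and computable in polynomial time, that withstand all coalitions, even those that use transfers and lotteries themselves (Theorem~\ref{thm:transfers}). Against the deviations considered by \citet{BEL}, suitable transfers exist without the extra stop (Corollary~\ref{cor:exact}).

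\paragraph{Lotteries.} Without money, there is a Pareto-optimal lottery over solutions with at most $b$ stops that is in the core in terms of expected costs (Theorem~\ref{thm:lottery}). This answers the ex-ante versions of the questions about the core and JR. If coalitions may randomize, $b+1$ stops suffice, and $b$ may not (Proposition~\ref{prop:extra}). These are existence results; we do not give a polynomial-time algorithm for them.

\paragraph{Networks.} For $\alpha>0$, core fares exist for all edge lengths, trips, and stop costs if and only if the network is a path. For $\alpha=0$, this holds if and only if it is a tree with at most one junction (Theorem~\ref{thm:networks}).

\medskip
The difficulty is that stops are both substitutes and complements. To prove that a core is non-empty, one has to merge the plans of overlapping coalitions into a lottery that serves everybody at least as well at no greater cost. Nearby stops are substitutes, so the lottery should spread them over different outcomes. But a ride needs two stops, so it must also keep certain stops together. We show that both requirements are met if each plan is treated as a page, each of its stops as a request for that page, and each outcome as a slot of a least-recently-used cache.

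\subsection{Related Work}

\citet{AGGV} extend the model of \citet{BEL} to general metric spaces. When riding is free, they approximate the core within a factor of $2$ in coalition size and $1+\sqrt2$ in cost. Related optimization problems are studied by \citet{BEK} and \citet{DKRSS}.

The closest antecedents of our result on fares concern facility location, where an agent needs just one facility. There, the core of the cost-sharing game is non-empty on lines and trees \citep{Kolen,Tamir}, and in general it is non-empty exactly when a linear relaxation has no integrality gap \citep{GS}. We follow this literature, and \citet{Owen}, in deriving payments from linear programming duality. Its results would cover agents who are forced to ride, since such an agent can be split into two clients. The option to walk couples the two ends of a trip and requires a different integrality argument. The reading of the core as the absence of cross-subsidies is due to \citet{Faulhaber}.

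For divisible public goods, Lindahl equilibria are in the core \citep{Foley,FGM}. This yields core lotteries over committees for additive utilities, and \citet{ABS} combine such lotteries with ex-post guarantees on single-peaked domains by systematic rounding \citep{Madow}. In our setting, expected costs are not determined by the marginal probabilities of the stops. We use systematic rounding against deterministic deviations, and the caching rule against randomized ones. Approximate and ordinal guarantees for general preferences are given by \citet{JMW} and \citet{SN}. The exact core of approval elections was recently shown to be non-empty \citep{BGP}, but approval utilities have no complementarities.

\section{Model}

We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. Fix $\alpha\in[0,1)$; for $\alpha=1$ the bus is useless. Following \citet{BEL}, an instance has a set $N$ of $n$ agents, a set $V\subseteq\mathbb R$ of $m$ potential stops, and a budget $b\in\mathbb N$. Agent $i$ has terminals $\ell_i<r_i$ in $V$. Statements about running time assume rational input.

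A \emph{solution} is a set $S\subseteq V$, and it is \emph{feasible} if $|S|\le b$. With $d(x,z)=|x-z|$, the cost of agent $i$ is
\begin{equation}\label{eq:cost}
c_i(S)=\min\Big\{d(\ell_i,r_i),\ \min_{x,z\in S}\big[d(\ell_i,x)+\alpha\, d(x,z)+d(z,r_i)\big]\Big\}.
\end{equation}
The total cost is $c(S)=\sum_{i\in N}c_i(S)$, and the \emph{saving} of agent $i$ is $s_i(S)=d(\ell_i,r_i)-c_i(S)\ge0$.

A \emph{lottery} $P$ is a probability distribution over solutions. We extend functions of solutions to lotteries by taking expectations, so $c_i(P)$ is an expected cost and $|P|$ is the expected number of stops. A \emph{coalition} is a non-empty set $M\subseteq N$. It can \emph{afford} a solution or lottery $Q$ if $|Q|\le b|M|/n$.

\begin{definition}
A lottery $P$ is in the \emph{ex-ante core} if no coalition $M$ can afford a solution $T$ with $c_i(T)<c_i(P)$ for all $i\in M$. It is in the \emph{robust ex-ante core} if no coalition $M$ can afford a lottery $Q$ with $c_i(Q)<c_i(P)$ for all $i\in M$.
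\end{definition}

For deterministic $P$, the first notion is the core of \citet{BEL}, and restricting it to $|T|=2$ gives JR. A lottery is \emph{Pareto-optimal} within a class if no lottery in that class lowers some agent's expected cost without raising another's.

We consider two ways of using money. In both, an agent's disutility is travel cost plus payment. In the first, the budget is replaced by \emph{stop costs} $\gamma\colon V\to\mathbb R_{\ge0}$, where a stop of cost zero models existing infrastructure. We write $\gamma(S)=\sum_{v\in S}\gamma(v)$ and call a solution \emph{efficient} if it minimizes the \emph{social cost} $c(S)+\gamma(S)$.

\begin{definition}\label{def:fares}
Given stop costs $\gamma$, a vector $f\in\mathbb R^N$ consists of \emph{core fares} for a solution $S$ if $\sum_{i\in N}f_i=\gamma(S)$ and
\[
\sum_{i\in M}\big(c_i(S)+f_i\big)\le\gamma(T)+\sum_{i\in M}c_i(T)\qquad\text{for all }M\subseteq N,\ T\subseteq V.
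\]
\end{definition}

Taking $M=N$ shows that only efficient solutions can have core fares. Taking $(M,T)=(N\setminus\{i\},S)$ and $(M,T)=(\{i\},\varnothing)$ gives $0\le f_i\le s_i(S)$. In particular, agents who walk pay nothing.

In the second way, we keep the budget and let the agents compensate each other.

\begin{definition}
Given a budget $b$, a vector $t\in\mathbb R^N$ consists of \emph{core transfers} for a solution $S$ if $\sum_{i\in N}t_i=0$ and $\sum_{i\in M}(c_i(S)+t_i)\le\sum_{i\in M}c_i(Q)$ for every coalition $M$ and every lottery $Q$ that $M$ can afford.
\end{definition}

Both definitions also exclude deviations that help one member and harm none. Without money, no deterministic rule can promise this \citep{BEL}.

\begin{example}
Let $\alpha=0$ and $(\ell_i,r_i)=(0,10)$. Then $s_i(\{0\})=s_i(\{10\})=0$ and $s_i(\{0,10\})=10$, so these two stops are complements. A stop at $1$ adds $9$ to the saving from $\{10\}$ and nothing to the saving from $\{0,10\}$, so the stops at $0$ and $1$ are substitutes. Hence savings are neither submodular nor supermodular.\hfill$\lhd$
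\end{example}

\section{Merging Solutions}\label{sec:merge}

We begin by splitting each agent's saving into simple parts. A \emph{link} is a pair $e=(I,J)$ of intervals $I=[x,y]$ and $J=[y,z]$ whose common endpoint $y$ is not in $V$. Let $\chi_e(S)=1$ if $S$ meets both $I$ and $J$, and $\chi_e(S)=0$ otherwise. In the first case we say that $S$ \emph{serves} $e$.

Put $\kappa=(1+\alpha)/(1-\alpha)$ and define
\[
L_i(x)=\begin{cases}x&\text{if }x\ge\ell_i,\\ \ell_i+\kappa(\ell_i-x)&\text{if }x<\ell_i,\end{cases}
\qquad
R_i(z)=\begin{cases}z&\text{if }z\le r_i,\\ r_i-\kappa(z-r_i)&\text{if }z>r_i.\end{cases}
\]
For $S\ne\varnothing$, let $L_i(S)=\min_{x\in S}L_i(x)$ and $R_i(S)=\max_{z\in S}R_i(z)$.

\begin{lemma}\label{lem:links}
For every agent $i$ and every non-empty solution $S$,
\begin{equation}\label{eq:span}
s_i(S)=(1-\alpha)\big(R_i(S)-L_i(S)\big)^+.
\end{equation}
Moreover, one can compute in polynomial time a set $E_i$ of at most $2m+1$ links and weights $w_e>0$ such that $s_i(S)=\sum_{e\in E_i}w_e\chi_e(S)$ for all $S\subseteq V$.
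\end{lemma}

\begin{proof}
The definitions give $(1-\alpha)L_i(x)=\ell_i+|x-\ell_i|-\alpha x$ and $(1-\alpha)R_i(z)=r_i-|z-r_i|-\alpha z$. Hence riding from $x$ to $z\ge x$ saves exactly $(1-\alpha)(R_i(z)-L_i(x))$ compared to walking. For $z<x$, the saving is at most this expression, which is negative because $R_i(z)\le z<x\le L_i(x)$. This proves \eqref{eq:span}.

For $y\in(\ell_i,r_i)$, consider the intervals
\[
I_y=\{x:L_i(x)\le y\}=\big[\ell_i-\tfrac{y-\ell_i}{\kappa},\,y\big],\qquad
J_y=\{z:R_i(z)\ge y\}=\big[y,\,r_i+\tfrac{r_i-y}{\kappa}\big].
\]
Since $L_i\ge\ell_i$ and $R_i\le r_i$, equation \eqref{eq:span} says that $s_i(S)/(1-\alpha)$ is the length of the set of those $y\in(\ell_i,r_i)$ for which $S$ meets both $I_y$ and $J_y$. This is also true for $S=\varnothing$. The values $L_i(v)$ and $R_i(v)$ for $v\in V$ cut $(\ell_i,r_i)$ into at most $2m+1$ open pieces. On each piece, $I_y\cap V$ and $J_y\cap V$ are constant, and no piece contains a point of $V$. For each piece, take the link $(I_y,J_y)$ at its midpoint $y$, with weight $1-\alpha$ times the length of the piece.
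\end{proof}

The lemma treats one agent at a time. The results of Sections~\ref{sec:money} and~\ref{sec:lot} therefore also hold if agents have individual parameters $\alpha_i$ and individual values of time.

Next, consider a sequence of \emph{requests}, each of which has an \emph{owner}, and $k$ \emph{slots}. A slot \emph{holds} the owner of the last request assigned to it. The \emph{least-recently-used (LRU) rule} processes the requests in order. If some slot holds the owner of the current request, the request goes to that slot. Otherwise, it goes to a slot that has been idle for longest, where slots that have never been used come first. Note that no two slots ever hold the same owner. A \emph{window} is a set of consecutive requests. The following property of LRU is classical in the study of caches \citep{Mattson}.

\begin{lemma}\label{lem:lru}
The requests of a window with $q$ distinct owners are assigned to exactly $\min\{k,q\}$ slots.
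\end{lemma}

\begin{proof}
Go through the window. We claim that, as long as at most $k$ owners have appeared in it, the slots used in the window hold precisely these owners. A request by an owner who has already appeared goes to that owner's slot. Consider a request by a new owner when fewer than $k$ have appeared. If a slot holds this owner, it has not been used in the window. If no slot does, the request goes to a least recently used slot, which has not been used in the window either. This proves the claim. Once $k$ owners have appeared, all slots have been used.
\end{proof}

We can now state our main tool. Its construction does not depend on the agents.

\begin{lemma}\label{lem:merge}
Let $T_1,\dots,T_h$ be solutions, not necessarily distinct, and let $k\in\mathbb N$. There are solutions $S_1,\dots,S_k$ such that
\begin{itemize}
\item[(i)] $|\{j:v\in S_j\}|\le|\{j:v\in T_j\}|$ for every $v\in V$, and
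\item[(ii)] $\sum_{j=1}^k\chi_e(S_j)\ge\min\big\{k,\sum_{j=1}^h\chi_e(T_j)\big\}$ for every link $e$.
\end{itemize}
\end{lemma}

\begin{proof}
For each $j\in[h]$ and $v\in T_j$, create a request at $v$ with owner $j$. Sort the requests from left to right, breaking ties arbitrarily, and apply LRU with $k$ slots. Let $S_j$ be the set of positions of the requests assigned to slot $j$. Then (i) is immediate.

For a set $X$ of points, let $\tau(X)=\{j:T_j\cap X\ne\varnothing\}$ and $\sigma(X)=\{j:S_j\cap X\ne\varnothing\}$. Fix a link $e=(I,J)$. The requests in each of $I$, $J$, and $I\cup J$ form a window, so Lemma~\ref{lem:lru} gives
\begin{equation}\label{eq:three}
|\sigma(I)|=\min\{k,|\tau(I)|\},\qquad |\sigma(J)|=\min\{k,|\tau(J)|\},\qquad |\sigma(I\cup J)|\le|\tau(I\cup J)|.
\end{equation}
Statement (ii) reads $|\sigma(I)\cap\sigma(J)|\ge\min\{k,|\tau(I)\cap\tau(J)|\}$. If $|\tau(I)|\ge k$, then $\sigma(I)=[k]$, and the left-hand side is $\min\{k,|\tau(J)|\}$, which is large enough. The case $|\tau(J)|\ge k$ is symmetric. Otherwise,
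\begin{align*}
|\sigma(I)\cap\sigma(J)|&=|\sigma(I)|+|\sigma(J)|-|\sigma(I\cup J)|\\
&\ge|\tau(I)|+|\tau(J)|-|\tau(I\cup J)|=|\tau(I)\cap\tau(J)|.\qedhere
\end{align*}
\end{proof}

\begin{example}
Let $k=2$, $T_1=\{1,3\}$, $T_2=\{2\}$, and $T_3=\{4,5\}$. Systematic rounding deals the stops out in turn and produces $\{1,3,5\}$ and $\{2,4\}$. Neither helps an agent with terminals $4$ and $5$. LRU produces $\{1,3\}$ and $\{2,4,5\}$.\hfill$\lhd$
\end{example}

We will use the lemma in the following form, where the weights need not sum to one.

\begin{corollary}\label{cor:merge}
For all non-negative weights $(\mu_T)_{T\subseteq V}$, there is a lottery $P$ that builds each stop $v$ with probability at most $\sum_{T\ni v}\mu_T$ and satisfies $\chi_e(P)\ge\min\{1,\sum_T\mu_T\chi_e(T)\}$ for every link $e$.
\end{corollary}

\begin{proof}
If the weights are rational with common denominator $k$, apply Lemma~\ref{lem:merge} to a list with $k\mu_T$ copies of each $T$, and draw one of $S_1,\dots,S_k$ uniformly. For real weights, approximate them by rational ones and pass to a convergent subsequence of the resulting lotteries.
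\end{proof}

This controls the number of stops only in expectation. Our last lemma gives a bound that holds with certainty. Its proof pairs large solutions with small ones, as in the alias method of \citet{Walker}.

\begin{lemma}\label{lem:trim}
For every lottery $P$ with $|P|\le b$, there is a lottery $P'$ over solutions with at most $b+1$ stops such that $\chi_e(P')\ge\chi_e(P)$ for every link $e$.
\end{lemma}

\begin{proof}
The lotteries with $|P|\le b$ form a polytope with rational vertices, and the conclusion is preserved under convex combinations. We may therefore assume that $P$ is uniform on a list of $k$ solutions of total size at most $kb$. We use induction on $k$.

If all solutions have at most $b+1$ stops, we are done; this covers $k=1$. Otherwise, the list contains $S$ and $S'$ with $|S|\ge b+2$ and $|S'|\le b$. For $z\in S\cup S'$, let
\[
X_z=\{v\in S:v<z\}\cup\{z\}\cup\{v\in S':v>z\},
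\]
and define $Y_z$ in the same way with $S$ and $S'$ exchanged. Then $|X_z|+|Y_z|\le|S|+|S'|+1$.

Consider a link $e=(I,J)$ with common endpoint $y<z$. If $S$ serves $e$, so does $X_z$. Indeed, the stop of $S$ in $I$ is kept, and its stop in $J$ is either kept or lies to the right of $z$, in which case $z\in J$. Likewise, if $S'$ serves $e$, so does $Y_z$. For $y>z$, the same holds with $X_z$ and $Y_z$ exchanged. Thus $\chi_e(X_z)+\chi_e(Y_z)\ge\chi_e(S)+\chi_e(S')$ for every link.

For the leftmost $z$ we have $|X_z|\le b+1$, and for the rightmost $z$ we have $|X_z|\ge b+2$. Moving $z$ to the next point of $S\cup S'$ increases $|X_z|$ by at most one. Hence $|X_z|=b+1$ for some $z$. Replace $S,S'$ by $X_z,Y_z$ and set $X_z$ aside. The other $k-1$ solutions have total size at most $kb+1-(b+1)=(k-1)b$, so the induction hypothesis applies to them.
\end{proof}

\section{Fares and Transfers}\label{sec:money}

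Let $E$ be the disjoint union of the sets $E_i$ from Lemma~\ref{lem:links}. We will put a price $\pi_e$ on each link and charge agents for those of their links that are served. The prices are chosen so that an efficient solution breaks even and no solution makes a profit.

\begin{theorem}\label{thm:fares}
On a line, for every $\alpha\in[0,1)$ and all non-negative stop costs, every efficient solution has core fares. An efficient solution, and core fares for any given efficient solution, can be computed in polynomial time. Agents with the same terminals can be charged the same fare.
\end{theorem}

\begin{proof}
Let $S$ be efficient. By Lemma~\ref{lem:links}, it minimizes
$\Phi(T)=\gamma(T)+\sum_{e\in E}w_e(1-\chi_e(T))$,
which differs from the social cost by a constant. Let $\pi$ be optimal for the linear program
\begin{equation}\label{eq:lp}
\max\sum_{e\in E}\pi_e\quad\text{subject to}\quad
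\sum_{e\in E}\pi_e\chi_e(T)\le\gamma(T)\ \ (T\subseteq V),\qquad 0\le\pi_e\le w_e\ \ (e\in E).
\end{equation}
The program is feasible and bounded. By duality, there are $\mu_T,\xi_e\ge0$ with
\[
\xi_e+\sum_T\mu_T\chi_e(T)\ge1\quad(e\in E),\qquad
\sum_e\pi_e=\sum_T\mu_T\gamma(T)+\sum_ew_e\xi_e.
\]
The lottery $P$ that Corollary~\ref{cor:merge} gives for $\mu$ satisfies $\gamma(P)\le\sum_T\mu_T\gamma(T)$ and $1-\chi_e(P)\le\xi_e$. Therefore,
\[
\Phi(S)\le\Phi(P)\le\sum_e\pi_e=\sum_e\pi_e\chi_e(S)+\sum_e\pi_e\big(1-\chi_e(S)\big)\le\Phi(S),
\]
where the last step uses the constraints of \eqref{eq:lp}. Equality holds throughout. Hence $\sum_e\pi_e\chi_e(S)=\gamma(S)$, and $\pi_e=w_e$ whenever $S$ does not serve $e$.

Set $f_i=\sum_{e\in E_i}\pi_e\chi_e(S)$. These fares sum to $\gamma(S)$, and for every solution $T$,
\[
s_i(S)-f_i=\sum_{e\in E_i}(w_e-\pi_e)\ge\sum_{e\in E_i}(w_e-\pi_e)\chi_e(T)=s_i(T)-\sum_{e\in E_i}\pi_e\chi_e(T).
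\]
Summing over $i\in M$ and using \eqref{eq:lp} gives $\sum_{i\in M}(s_i(S)-f_i)\ge\sum_{i\in M}s_i(T)-\gamma(T)$. This is the inequality of Definition~\ref{def:fares}. The set of core fares for $S$ is convex and invariant under permuting agents with the same terminals, so we may average the fares of such agents.

It remains to solve \eqref{eq:lp} in polynomial time. A solution serves a link if and only if its two stops on either side of the common endpoint do. So for $T=\{v_1<\dots<v_q\}$ we have $\chi_e(T)=\sum_{j<q}\chi_e(\{v_j,v_{j+1}\})$. Consequently, the constraints indexed by $T$ hold if and only if there are numbers $(\phi_v)_{v\in V}$ with
\[
-\gamma(v)\le\phi_v\le0\quad(v\in V),\qquad
\phi_z\ge\phi_x+\sum_e\pi_e\chi_e(\{x,z\})-\gamma(z)\quad(x<z\text{ in }V).
\]
Indeed, these inequalities bound the profit $\sum_e\pi_e\chi_e(T)-\gamma(T)$ of a non-empty $T$ by $\phi_{\max T}\le0$. Conversely, we can let $\phi_v$ be the largest profit of a solution with rightmost stop $v$. This gives a linear program of polynomial size. Finally, efficient solutions are those of maximum profit for $\pi=w$, so one can be found as a longest path in an acyclic graph on $V$.
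\end{proof}

We now return to a fixed budget. Minimum-cost solutions with a given number of stops can be found by the dynamic program of \citet{BEL}.

\begin{theorem}\label{thm:transfers}
Consider an instance on a line with budget $b$, and let $S$ minimize the total cost among solutions with at most $b+1$ stops. Then $S$ has core transfers, and they can be computed in polynomial time.
\end{theorem}

\begin{proof}
We let the program choose a uniform price $\lambda$ for stops. Let $(\pi,\lambda)$ be optimal for
\[
\max\sum_e\pi_e-\lambda b\quad\text{subject to}\quad
\sum_e\pi_e\chi_e(T)\le\lambda|T|\ \ (T\subseteq V),\qquad0\le\pi_e\le w_e,\qquad\lambda\ge0.
\]
This program has a formulation of polynomial size as above. By duality, its value is $\sum_ew_e\xi_e$ for some $\mu,\xi\ge0$ with $\xi_e+\sum_T\mu_T\chi_e(T)\ge1$ for all $e$ and $\sum_T\mu_T|T|\le b$. Corollary~\ref{cor:merge} and Lemma~\ref{lem:trim} give a lottery $P$ over solutions with at most $b+1$ stops such that $\chi_e(P)\ge1-\xi_e$ for all $e$. Put $u_i=\lambda b/n+\sum_{e\in E_i}(w_e-\pi_e)$. Then
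\[
\sum_is_i(S)\ge\sum_is_i(P)\ge\sum_ew_e(1-\xi_e)=\sum_iu_i.
\]
Hence the transfers $t_i=s_i(S)-u_i-\eta$ sum to zero for some $\eta\ge0$. If a coalition $M$ can afford a lottery $Q$, then
\[
\sum_{i\in M}s_i(Q)\le\sum_{i\in M}\sum_{e\in E_i}(w_e-\pi_e)+\sum_{e\in E}\pi_e\chi_e(Q)\le\sum_{i\in M}u_i\le\sum_{i\in M}\big(s_i(S)-t_i\big),
\]
where the second step uses $\sum_e\pi_e\chi_e(Q)\le\lambda|Q|\le\lambda b|M|/n$.
\end{proof}

For $b\ge2$, we can also apply the theorem with budget $b-1$. It then says that, with transfers, every minimum-cost feasible solution approximates the core within a factor of $b/(b-1)$ in coalition size. Without transfers, no constant factor holds for these solutions \citep{BEL}.

The extra stop cannot be avoided, either here or for the robust ex-ante core.

\begin{proposition}\label{prop:extra}
For every $\alpha\in[0,1)$, there is an instance in which no feasible solution has core transfers and no lottery over feasible solutions is in the robust ex-ante core.
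\end{proposition}

\begin{proof}
Let $n=b=3$, let the trips be $(0,1)$, $(10,11)$, and $(20,21)$, and let $V$ consist of the six terminals. An agent saves $1-\alpha$ if both of their terminals are built, and nothing otherwise. The total saving of a feasible solution is thus at most $1-\alpha$. After any transfers or randomization, some two agents together gain at most $\frac23(1-\alpha)$. They can afford two stops, so they can obtain $1-\alpha$. By randomizing between their two pairs of terminals, they can split this amount in any proportion.
\end{proof}

\section{Lotteries}\label{sec:lot}

To dispense with money, we replace duality by a theorem of Scarf. A family $\mathcal B$ of coalitions is \emph{balanced} if there are weights $\delta_M\ge0$, $M\in\mathcal B$, with $\sum_{M\ni i}\delta_M=1$ for every agent $i$. The weights solve a linear system with integer coefficients, so they can be chosen rational. They satisfy
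\begin{equation}\label{eq:balanced}
\sum_{M\in\mathcal B}\delta_M\cdot\frac{b|M|}{n}=b.
\end{equation}

\begin{theorem}[\citealp{Scarf}]\label{thm:scarf}
For each coalition $M$, let $F_M\subseteq\mathbb R^M$ be non-empty and compact. Let $U_M$ be the set of all $u\in\mathbb R^N$ for which some $g\in F_M$ has $u_i\le g_i$ for all $i\in M$. Suppose that $\bigcap_{M\in\mathcal B}U_M\subseteq U_N$ for every balanced family $\mathcal B$. Then there is $u\in U_N$ such that no coalition $M$ and $g\in F_M$ satisfy $g_i>u_i$ for all $i\in M$.
\end{theorem}

Let $\mathcal L_q$ be the set of lotteries over solutions with at most $q$ stops.

\begin{theorem}\label{thm:lottery}
For every $\alpha\in[0,1)$, every instance on a line with budget $b$ admits
\begin{itemize}
\item[(a)] a lottery in $\mathcal L_b$ that is in the ex-ante core and is Pareto-optimal within $\mathcal L_b$, and
\item[(b)] a lottery in $\mathcal L_{b+1}$ that is in the robust ex-ante core and is Pareto-optimal within $\mathcal L_{b+1}$.
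\end{itemize}
\end{theorem}

\begin{proof}
Both cores are closed under Pareto improvements. By compactness, every lottery in $\mathcal L_q$ is weakly dominated by one that is Pareto-optimal within $\mathcal L_q$. It thus suffices to find lotteries in the respective cores.

(a) Let $F_N=\{(s_i(P))_{i\in N}:P\in\mathcal L_b\}$. For $M\ne N$, let $F_M$ consist of the vectors $(s_i(T))_{i\in M}$ for the solutions $T$ that $M$ can afford. Consider a balanced family $\mathcal B$ and $u\in\bigcap_{M\in\mathcal B}U_M$. We show that $u\in U_N$, and we may assume $N\notin\mathcal B$. Each $M\in\mathcal B$ can afford a solution $T_M$ with $s_i(T_M)\ge u_i$ for all $i\in M$.

Let $k$ be a common denominator of the weights, and form a list with $k\delta_M$ copies of each $T_M$. By \eqref{eq:balanced}, the list contains at most $kb$ stops, counted with multiplicity. Sort these from left to right and deal them cyclically to sets $S_1,\dots,S_k$. Each $S_j$ is feasible. Moreover, an interval that meets $q\le k$ entries of the list contains $q$ consecutively dealt stops, so it meets at least $q$ of the sets $S_j$.

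We claim that the uniform lottery on $S_1,\dots,S_k$ gives each agent $i$ a saving of at least $u_i$. This is clear if $u_i\le0$. Otherwise, let $T^1,\dots,T^k$ be the $k$ entries of the list that come from coalitions containing $i$. Each has $s_i(T^j)\ge u_i>0$. In particular, they are non-empty, and hence so are all $S_j$. For every $y\in\mathbb R$, the set $\{x:L_i(x)\le y\}$ is an interval or is empty. Therefore
\[
|\{j:L_i(S_j)\le y\}|\ge|\{j:L_i(T^j)\le y\}|\qquad\text{for all }y,
\]
which implies $\sum_jL_i(S_j)\le\sum_jL_i(T^j)$. Symmetrically, $\sum_jR_i(S_j)\ge\sum_jR_i(T^j)$. By \eqref{eq:span},
\[
\sum_js_i(S_j)\ge(1-\alpha)\sum_j\big(R_i(S_j)-L_i(S_j)\big)\ge(1-\alpha)\sum_j\big(R_i(T^j)-L_i(T^j)\big)=\sum_js_i(T^j)\ge ku_i.
\]
The equality uses that each $s_i(T^j)$ is positive. Thus $u\in U_N$.

Theorem~\ref{thm:scarf} now yields a vector $u$ and a lottery $P\in\mathcal L_b$ with $s_i(P)\ge u_i$ for all $i$. No coalition can afford a solution that gives each member more than $u_i$, so $P$ is in the ex-ante core.

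(b) Let $F_N=\{(s_i(P))_{i\in N}:P\in\mathcal L_{b+1}\}$. For $M\ne N$, let $F_M$ consist of the saving vectors of the lotteries that $M$ can afford. Take $\mathcal B$ and $u$ as before, with affordable lotteries $Q_M$ such that $s_i(Q_M)\ge u_i$ for all $i\in M$. The weights $\mu=\sum_M\delta_MQ_M$ satisfy $\sum_T\mu_T|T|\le b$ by \eqref{eq:balanced}. Corollary~\ref{cor:merge} and Lemma~\ref{lem:trim} give $P\in\mathcal L_{b+1}$ such that, for every link $e$ and agent $i$,
\[
\chi_e(P)\ge\min\Big\{1,\sum_M\delta_M\chi_e(Q_M)\Big\}\ge\sum_{M\ni i}\delta_M\chi_e(Q_M).
\]
The second step holds because the last sum is at most one. By Lemma~\ref{lem:links}, $s_i(P)\ge\sum_{M\ni i}\delta_Ms_i(Q_M)\ge u_i$. Hence Theorem~\ref{thm:scarf} applies again. The resulting lottery is not blocked by any $M\ne N$. It is not blocked by $N$ either, since by Lemma~\ref{lem:trim} every lottery that $N$ can afford is weakly dominated by one in $\mathcal L_{b+1}$.
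\end{proof}

Part (a) also shows that efficient placement needs no extra stop if only the planner can use money.

\begin{corollary}\label{cor:exact}
On a line, every minimum-cost feasible solution $S$ admits transfers $t$ with $\sum_it_i=0$ such that no coalition $M$ can afford a solution $T$ with $c_i(T)<c_i(S)+t_i$ for all $i\in M$.
\end{corollary}

\begin{proof}
Take $P$ from Theorem~\ref{thm:lottery}(a). As $c(P)\ge c(S)$, the transfers $t_i=c_i(P)-c_i(S)-(c(P)-c(S))/n$ sum to zero and satisfy $c_i(S)+t_i\le c_i(P)$.
\end{proof}

\section{Road Networks}\label{sec:net}

Finally, we ask how far Theorem~\ref{thm:fares} depends on the line. Let $G$ be a finite connected simple graph with at least one edge. An \emph{instance on $G$} assigns positive lengths to the edges and places a finite set $V$ of potential stops at vertices or in the interior of edges. It also specifies non-negative stop costs and agents with terminals in $V$. Travel costs are given by \eqref{eq:cost}, with $d$ the shortest-path distance. A \emph{spider} is a tree with at most one vertex of degree at least three.

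\begin{theorem}\label{thm:networks}
For $\alpha\in(0,1)$, every instance on $G$ has a solution with core fares if and only if $G$ is a path. For $\alpha=0$, this holds if and only if $G$ is a spider.
\end{theorem}

\begin{proof}
Paths are covered by Theorem~\ref{thm:fares}. Spiders with $\alpha=0$ are treated in Appendix~\ref{app:spider}.

For the converse, suppose that coalitions $M_1,\dots,M_q$ contain every agent exactly twice, and let $T_1,\dots,T_q$ be solutions. If core fares exist, adding the inequalities of Definition~\ref{def:fares} gives
\begin{equation}\label{eq:double}
2\min_S\big(c(S)+\gamma(S)\big)\le\sum_{j=1}^q\Big(\gamma(T_j)+\sum_{i\in M_j}c_i(T_j)\Big).
\end{equation}
We violate \eqref{eq:double} in each remaining case. Edges that we do not mention are made so long that they create no shortcuts. Terminals that we do not list as stops are made so expensive that no efficient solution uses them. Call a solution \emph{ideal} for an agent if it minimizes their cost among all sets of listed stops.

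\emph{Case 1: $G$ contains a cycle, and $\alpha\in[0,1)$.}
Identify the cycle with $\mathbb R/9\mathbb Z$ and put a stop of cost $\varepsilon$ at each integer. Let $a=(1-\alpha)/2$. For $j\in\mathbb Z_9$, agent $j$ travels from $j+a$ to $j+4-a$. Walking costs $3+\alpha$. Boarding at $j$ or $j+1$ and alighting at $j+3$ or $j+4$ costs $1+3\alpha$, which is less. A shortest walk from the origin to any other boarding stop passes $j$ or $j+1$, and boarding there is strictly better. The same applies at the destination. So a solution is ideal for $j$ exactly when it meets both $\{j,j+1\}$ and $\{j+3,j+4\}$.

For small $\varepsilon>0$, an efficient solution is ideal for everybody. It is then a vertex cover of the $9$-cycle and has construction cost at least $5\varepsilon$. For $g\in\{0,1,2\}$, the solution $\{g,g+3,g+6\}$ is ideal for the agents $j$ congruent to $g$ or $g-1$ modulo $3$. These three coalitions contain every agent twice, and $9\varepsilon<10\varepsilon$ contradicts \eqref{eq:double}.

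\emph{Case 2: $G$ is a tree with a vertex $o$ of degree at least three, and $\alpha\in(0,1)$.}
Index three edges at $o$ by $j\in\mathbb Z_3$. On edge $j$, put a stop $x_j$ of cost $\varepsilon$ at distance $1$ from $o$ and a free stop $z_j$ at distance $2$. Agent $j$ starts on edge $j$ at distance $\alpha$ from $o$ and travels to $z_{j+1}$. Alighting at $z_{j+1}$ is always best. Boarding at $x_j$ or $x_{j+1}$ then costs $1+2\alpha$, boarding at $x_{j+2}$ costs $1+4\alpha$, and every other option costs at least $2+\alpha$.

For small $\varepsilon>0$, an efficient solution is ideal for all three agents, so it contains two of the stops $x_j$. However, $\{x_j,z_0,z_1,z_2\}$ is ideal for agents $j-1$ and $j$. Now $3\varepsilon<4\varepsilon$ contradicts \eqref{eq:double}.

\emph{Case 3: $G$ is a tree with two vertices $o,o'$ of degree at least three, and $\alpha=0$.}
Give the path between $o$ and $o'$ length $1$. On two further edges at $o$, put stops $x$ and $v$, one on each, at distances $1$ and $2$ from $o$. Place $x'$ and $v'$ in the same way at $o'$. These four stops cost $3$ each. Put a free stop $z$ on the edge of $x$, at distance $100$ from $o$.

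Agent $0$ travels from $v$ to $v'$, a distance of $5$. Three groups $N_1,N_2,N_3$ of nine agents each travel to $z$. They start, respectively, halfway between $v$ and $x$, halfway between $x$ and $x'$, and halfway between $x'$ and $v'$. A member of a group has cost $3/2$ if $z$ and one of the group's two stops are built, and cost at least $5/2$ otherwise. We omit the unavoidable $3/2$ per member from both sides of \eqref{eq:double}.

Every solution then has social cost at least $9$. This is clear if it is not ideal for some group or has three costly stops. Otherwise, its costly stops are $\{v,x'\}$, $\{x,x'\}$, or $\{x,v'\}$. They cost $6$, and agent $0$ has cost at least $3$. On the other hand, consider the pairs
\[
(N_1\cup N_3\cup\{0\},\{v,v',z\}),\quad(N_1\cup N_2,\{x,z\}),\quad(N_2\cup N_3,\{x',z\}),\quad(\{0\},\varnothing).
\]
They contain every agent twice and contribute $6+3+3+5=17<18$, contradicting \eqref{eq:double}.
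\end{proof}

\section{Conclusion}

On a line, the conflict between efficiency and the core disappears when the planner can charge fares. Lotteries also attain the exact core, in terms of expected costs and with Pareto optimality in place of minimum total cost. For fares, we have determined exactly which road networks share this property.

Our guarantees rely on payments or on expectations, and they make no claim about a single solution without payments. We leave open whether the lotteries of Theorem~\ref{thm:lottery} can be computed in polynomial time, and which ex-post guarantees are compatible with them. It would also be useful to know how large a subsidy is needed to restore core fares on other networks, and what survives when every stop delays the passengers on board.

\appendix

\section{Core Fares on Spiders}\label{app:spider}

Let $\alpha=0$, and consider a spider with center $o$. Its \emph{legs} are the paths from $o$ to the leaves. The existence part of the proof of Theorem~\ref{thm:fares} uses only two facts: savings are finite non-negative combinations of the functions $\chi_e$, and Corollary~\ref{cor:merge} holds for these functions. It thus suffices to define suitable links and to prove Lemma~\ref{lem:merge} for them.

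\paragraph{Links.} Write $B(x,\rho)$ for the closed ball of radius $\rho$ around $x$. For an agent with terminals at distance $D$,
\[
s_i(S)=\big(D-d(\ell_i,S)-d(r_i,S)\big)^+=\int_0^D\mathbf 1\big[S\text{ meets both }B(\ell_i,t)\text{ and }B(r_i,D-t)\big]\,dt.
\]
The intersections of the two balls with $V$ change at finitely many values of $t$. Hence $s_i$ is a finite non-negative combination of functions $\chi_e$, where $e=(I,J)$ is such a pair of balls, touching at a point $y\ne o$ strictly between the terminals. Exactly one terminal lies beyond $y$ on the leg of $y$. Let $J$ be its ball, which is an interval of that leg extending outward from $y$. The other ball $I$ contains no point beyond $y$.

\paragraph{Merging.} Given $T_1,\dots,T_h$ and $k$, create requests as in Lemma~\ref{lem:merge} and list them by non-decreasing distance from $o$. Renumber the owners in order of first appearance in this list. Requests at $o$ count as lying on the first leg. Run LRU separately on each leg. Start with $k$ dummy requests with owners $k,k-1,\dots,1$, sending the dummy of owner $j$ to slot $j$. Then process the real requests of the leg in list order. Let $S_j$ be the set of positions of the real requests assigned to slot $j$ on any leg. Property (i) is clear. Define $\tau$ and $\sigma$ as before. Property (ii) follows once we establish \eqref{eq:three}.

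Call a set $Y$ \emph{central} if $Y=B(o,\rho)\cup H$, where $\rho\ge0$ and $H$ is an initial segment of one leg. A \emph{suffix} is a set $\{j,\dots,k\}$, possibly empty. We claim that every central set $Y$ satisfies
\begin{equation}\label{eq:central}
|\sigma(Y)|=\min\{k,|\tau(Y)|\}\qquad\text{and}\qquad\sigma(Y)=(\tau(Y)\cap[k])\cup Z\ \text{ for some suffix }Z.
\end{equation}

By the numbering, $\tau(B(o,\rho))=[q]$ for some $q\ge0$. As long as all real requests on a leg have owners in $[k]$, each goes to the slot numbered by its owner. This applies to the first real request of each owner $j\le k$, since it is preceded only by real requests with smaller owners. So if $q\ge k$, then $\sigma(Y)=[k]$ and \eqref{eq:central} holds.

If $q<k$, the same observation gives $\sigma(B(o,\rho))=[q]$. Thus $\sigma(Y)$ is the set of slots used by the window that consists of the last $q$ dummies and the real requests in $H$, on the leg of $H$. The set of owners in this window is $\tau(Y)$, so Lemma~\ref{lem:lru} gives the first part of \eqref{eq:central}. For the second part, note that a slot $j$ not yet used by a real request on this leg still holds owner $j$, and that the least recently used such slot is the one with the highest number. Hence slot $j$ has been used once owner $j\le k$ has made a real request. Any other slot that is used was the highest unused slot when it was first taken, so all higher slots are used too. This proves \eqref{eq:central}.

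\paragraph{Verification of \eqref{eq:three}.} The requests in $J$ form a window of one leg. If $o\notin I$, the same is true for $I$ and $I\cup J$, and Lemma~\ref{lem:lru} applies. If $o\in I$, then $I$ is central, so the first two statements of \eqref{eq:three} hold. If, moreover, the center of $I$ lies between $o$ and $y$, then $I\cup J$ is central too, and the third statement holds.

It remains to consider the case where the center of $I$ lies on another leg. Then $I$ contains $B(o,d(o,y))$. Hence $I\cup J=I\cup Y$ for the central set $Y=B(o,d(o,y))\cup J$. The suffixes that \eqref{eq:central} provides for $I$ and $Y$ are nested. Suppose that the suffix for $Y$ is contained in the one for $I$; the other case is symmetric. Then $\sigma(Y)\setminus\sigma(I)\subseteq\tau(Y)\setminus\tau(I)$, and so
\[
|\sigma(I\cup J)|=|\sigma(I)|+|\sigma(Y)\setminus\sigma(I)|\le|\tau(I)|+|\tau(Y)\setminus\tau(I)|=|\tau(I\cup J)|.
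\]
This establishes \eqref{eq:three} and completes the proof of Theorem~\ref{thm:networks}.\qed

\end{document}
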